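# A SHORT PROOF THAT MULTICALIBRATED POSTPROCESSING COMPETES WITH THE RASHOMON SET

Claude

*Autonomous unpublished manuscript*

## Abstract

The culminating result of *Reimagining Meaningful Model Multiplicity* says that postprocessing a multicalibrated predictor nearly matches every fairness-accuracy tradeoff available in a class of classifiers. Its existing proof passes through optimal dual solutions, the minimax theorem and approximate equilibria. We give a self-contained proof, for the same algorithm and for intersecting groups, that uses none of these. It tracks one number, error plus a penalty for unfairness, through one linear identity and one telescoping sum. We obtain the stated error bound under weaker hypotheses. The stated fairness bound is false, even for the Bayes optimal predictor on two points. We prove a corrected bound and the Pareto guarantee under one further multiaccuracy condition. This condition is automatic for disjoint groups, and we show that it cannot be dropped in general.

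## 1 Introduction

A class of classifiers often contains many models that have nearly optimal error but treat demographic groups differently. A practitioner who wants the fairest of them could search this Rashomon set, at considerable computational cost. Anonymous (2027) argue for another route: learn a multicalibrated estimate $f$ of the label probability, and impose fairness afterwards.

Their argument rests on their Theorem 6.8, which they attribute to Globus-Harris et al. (2023). Let $c^*$ be the most accurate mixture of models in a class $\mathcal C$ with unfairness $\phi(c^*)\le\gamma$. Let $\bar c$ be obtained from an $\alpha$-multicalibrated $f$ by projected gradient postprocessing. The theorem asserts that

$$\mathrm{err}(\bar c)\le \mathrm{err}(c^*)+\alpha\big(5+2\sqrt{1/\alpha}\big)+2\sqrt\alpha=\mathrm{err}(c^*)+5\alpha+4\sqrt\alpha, \tag{1}$$

$$\phi(\bar c)\le\phi(c^*)+w_g\alpha, \tag{2}$$

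where $w_g\le1$ is a group weight. Their Corollary 6.9 concludes that $\bar c$ is approximately Pareto optimal.

This paper gives an elementary proof of the result, which appears in full in Appendix A. We cannot prove the statement exactly as printed, because part of it is false. What we establish is the following.

- **Inequality (1) holds** for all four fairness metrics, and multiaccuracy suffices for it.
- **Inequality (2) fails.** The correct general bound is $\gamma+O(\sqrt\alpha)$. Once $\phi(c^*)$ exceeds a constant times $\sqrt\alpha$, slightly tightening the constraint recovers both (1) and (2).
- **The Pareto guarantee holds** with no slack in fairness.

The positive results in the last two items need one hypothesis that the printed statement omits. Section 5 shows that it cannot be left out.

### 1.1 Technical Overview

**Comparing Penalized Objectives.** Replacing the labels by $f$ perturbs the constraints, and a small perturbation can move a constrained optimum a long way. We therefore never compare two constrained problems. We work with

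$$P(c)=\mathrm{err}(c)+C\,(\phi(c)-\gamma)_+,$$

where $C$ is the algorithm's bound on its multipliers, and with the proxy $\hat P$ computed from $f$. For every competitor $c$, the argument is

$$P(\bar c)\;\approx\;\hat P(\bar c)\;\lesssim\;\hat P(c)\;\approx\;P(c).$$

The outer steps are multiaccuracy, and the middle step is a telescoping sum. *No optimal multiplier or equilibrium appears in the proof.*

**The Regression Result.** Anonymous (2027) also prove a squared-error guarantee, their Theorem 5.3, whose proof is already minimal. One multiplies $(f-y)^2-(h-y)^2\le 2h(y-f)-2f(y-f)$ by a group indicator and takes expectations. We claim nothing new about it.

### 1.2 Related Work

**Postprocessing for Downstream Fairness.** The algorithm and the error guarantee are due to Globus-Harris et al. (2023), whose proof is the only earlier one we know in this setting. They introduce optimal primal-dual pairs for the true and proxy linear programs, apply the minimax theorem to a bounded game, and show that no-regret play reaches an approximate equilibrium. A theorem of Kearns et al. (2018) turns this equilibrium into an approximate solution, and the two programs are then compared. Of these steps we keep only the one-step inequality behind the regret bound.

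Hu et al. (2023) give a short transfer argument for constrained problems, but it requires the groups to form a partition. Intersecting groups must first be split into as many as $2^{|\mathcal G|}$ cells. Xian & Zhao (2024) handle intersecting groups by linear programming duality. They bound excess risk by the distance to the Bayes predictor, which multicalibration does not control.

**Outcome Indistinguishability.** Multicalibration and multiaccuracy come from Hébert-Johnson et al. (2018) and Kim et al. (2019). Our Lemma 3.1 is the loss indistinguishability argument of Gopalan et al. (2023). Our additional hypothesis is in the spirit of decision calibration (Zhao et al., 2021).

**Dual Gradient Methods.** The telescoping sum in Lemma 3.2 is that of Zinkevich (2003). Averaging primal iterates and mixing with a strictly feasible point are standard (Nedić & Ozdaglar, 2009), as is measuring progress by objective plus a multiple of the violation (Beck, 2017). Agarwal et al. (2018) use bounded multipliers for fair classification. Our contribution is to carry the penalized objective through the change of labels, which makes the duality arguments unnecessary, and to identify the corrections the statement needs.

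## 2 Constraint-Based Fairness and Postprocessing

Let $(x,y)\sim\mathcal D$ with $y\in\{0,1\}$. Fix a predictor $f:\mathcal X\to[0,1]$, a class $\mathcal C$ of binary classifiers, and parameters $\alpha\in(0,1]$ and $\gamma\in[0,1]$. Let $\mathcal G$ consist of $k$ group indicators. As in Globus-Harris et al. (2023), it includes the whole population $I\equiv1$.

We identify a randomized classifier with its acceptance probability $c:\mathcal X\to[0,1]$, and write $\Delta\mathcal C$ for the mixtures over $\mathcal C$. Then $\mathrm{err}(c)=\mathbb E[\ell(c,y)]$, where $\ell(c,y)=c+(1-2c)y$.

**Definition 2.1** (Fairness Metrics)**.** Let $a_g(c)=\mathbb E[(g-\beta_g)\,m(c,y)]$ and $\phi(c)=\max_{g\in\mathcal G}|a_g(c)|$, with $m$ and $\beta_g$ as follows.

| Metric | $m(c,y)$ | $\beta_g$ | $(p,q)$ | $\kappa$ |
|---|---|---|---|---|
| Statistical parity (SP) | $c$ | $\mathbb P[g=1]$ | $(0,0)$ | 0 |
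| False positives (FP) | $c(1-y)$ | $\mathbb P[g=1\mid y=0]$ | $(0,-1)$ | 1 |
| False negatives (FN) | $(1-c)y$ | $\mathbb P[g=1\mid y=1]$ | $(1,-1)$ | 2 |
| Error (E) | $\ell(c,y)$ | $\mathbb P[g=1]$ | $(1,-2)$ | 3 |

Here $a_g$ is the weighted rate gap $w_g(\rho_g-\rho)$ of Anonymous (2027), with the conditional probabilities multiplied out. The last two columns record that the coefficient of $y$ in $m$ is $p+qc$, and that $\kappa=|p|+|q|$. A hat, as in $\widehat{\mathrm{err}}$, $\hat a_g$, $\hat\phi$ or $\hat P$, means that $y$ is replaced by $f(x)$ while the constants $\beta_g$ are kept.

Let $u(c)\in\mathbb R^{2k}$ have coordinates $\pm\hat a_g(c)-\gamma$. For $C>0$, let $\Lambda=\{\lambda\in\mathbb R^{2k}_{\ge0}:\|\lambda\|_1\le C\}$. For $\lambda\in\Lambda$, put $z_\lambda=\sum_g(\lambda_g^+-\lambda_g^-)(g-\beta_g)$ and

$$L(c,\lambda)=\widehat{\mathrm{err}}(c)+\langle\lambda,u(c)\rangle=\mathbb E\big[\ell(c,f)+z_\lambda\, m(c,f)\big]-\gamma\|\lambda\|_1 .$$

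The integrand is affine in $c(x)$, so it is minimized by some $b_\lambda(x)\in\{0,1\}$. Break ties by any fixed rule depending only on $f(x)$. These minimizers form the class of threshold rules $\mathcal B(C)=\{b_\lambda:\lambda\in\Lambda\}$.

**Definition 2.2** (Postprocessing (Globus-Harris et al., 2023))**.** Start from $\lambda_1=0$. For $t=1,\dots,T$, set

$$c_t=b_{\lambda_t},\qquad \lambda_{t+1}=\mathrm{Proj}_\Lambda\big(\lambda_t+\eta\,u(c_t)\big),$$

where the projection is Euclidean. Output $\bar c=\frac1T\sum_t c_t$. We write $R=\frac{C^2}{2\eta T}+2k\eta$.

As in the statement of Theorem 6.8, all expectations are population expectations.

**Definition 2.3** (Multiaccuracy Conditions)**.** Condition **(M)** is that $|\mathbb E[h\,(y-f)]|\le\alpha$ for every $h$ in $\mathcal G$, $\mathcal C$, $\mathcal G\times\mathcal C$ and $\mathcal B(C)$, where $\times$ denotes pointwise products. Condition **(M+)** also requires this for every $h\in\mathcal G\times\mathcal B(C)$.

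Theorem 6.8 assumes (joint) multicalibration for the four classes in (M), that is,

$$\sum_v\big|\mathbb E[h\,(y-f)\,\mathbb 1[f=v]]\big|\le\alpha .$$

This implies (M) by the triangle inequality. If the groups other than $I$ are disjoint, it also implies (M+): on each such group $b_\lambda$ is a function of $f$, so multicalibration for $g$ covers $g\,b_\lambda$. Remark A.1 treats a difference in sign conventions for $\mathcal B(C)$.

## 3 Competing with the Rashomon Set via a Penalized Objective

We first record that $f$ can stand in for the labels on the classifiers we need to compare.

**Lemma 3.1** (Changing Labels)**.** *Assume (M), and let $c\in\Delta\mathcal C$ or $c=\bar c$. Then*

$$|\mathrm{err}(c)-\widehat{\mathrm{err}}(c)|\le3\alpha\qquad\text{and}\qquad|\phi(c)-\hat\phi(c)|\le2\kappa\alpha,$$

*where for $c=\bar c$ the second bound assumes (M+), unless the metric is SP.*

Next, the algorithm nearly minimizes $\hat P$. This requires no assumption on $f$.

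**Lemma 3.2** (Minimizing the Proxy)**.** *For every $c:\mathcal X\to[0,1]$, we have $\hat P(\bar c)\le\hat P(c)+R$.*

Together these give the main theorem.

**Theorem 3.3** (Postprocessing Guarantees)**.** *Assume (M).*

*(a) For every $c\in\Delta\mathcal C$,*

$$\mathrm{err}(\bar c)\le\mathrm{err}(c)+C(\phi(c)-\gamma)_++6\alpha+2\kappa\alpha C+R.$$

*Suppose further that (M+) holds or that the metric is SP.*

*(b) We have $\phi(\bar c)\le\gamma+2\kappa\alpha+(1+R)/C$. If $\gamma\ge2/C$, then $\phi(\bar c)\le\gamma+2\kappa\alpha+2R/C$.*

*(c) For every $c\in\Delta\mathcal C$ with $\phi(c)\le\phi(\bar c)$,*

$$\mathrm{err}(\bar c)\le\mathrm{err}(c)+6\alpha+4\kappa\alpha C+R.$$

## 4 Recovering the Stated Guarantees

It remains to choose the parameters, which Anonymous (2027) leave unspecified. Put $\varepsilon=6\alpha+3\sqrt\alpha$. Since $\alpha\le1$, this is at most the slack $5\alpha+4\sqrt\alpha$ in (1).

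**Corollary 4.1** (Error)**.** *Assume (M), $\kappa C\le1/\sqrt\alpha$ and $R\le\sqrt\alpha$. Then $\mathrm{err}(\bar c)\le\mathrm{err}(c^*)+\varepsilon$. In particular, (1) holds.*

For FP, this covers $C=1/\sqrt\alpha$ with the horizon $T=C^2(C^2+4k)^2/4$ of Globus-Harris et al. (2023), since $\eta=1/\sqrt T$ then gives $R=1/C$. A smaller radius serves all four metrics at once.

**Corollary 4.2** (Pareto Front)**.** *Let $C=1/(6\sqrt\alpha)$, $T=\lceil k/\alpha^2\rceil$ and $\eta=C/(2\sqrt{kT})$, and write $\bar c_\gamma$ for the output at tolerance $\gamma$. Assume (M+), or just (M) for SP. Let $c\in\Delta\mathcal C$; for instance, $c$ may be $c^*$ or any member of the Rashomon set.*

1. *For every $\gamma$, if $\phi(c)\le\phi(\bar c_\gamma)$, then $\mathrm{err}(\bar c_\gamma)\le\mathrm{err}(c)+\varepsilon$.*
2. *If $\gamma\ge\phi(c)$, then $\mathrm{err}(\bar c_\gamma)\le\mathrm{err}(c)+\varepsilon$ and $\phi(\bar c_\gamma)\le\gamma+6\sqrt\alpha+8\alpha$.*
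3. *If $\gamma=\phi(c)-10\alpha\ge12\sqrt\alpha$, then $\mathrm{err}(\bar c_\gamma)\le\mathrm{err}(c)+\varepsilon$ and $\phi(\bar c_\gamma)\le\phi(c)$.*

Item 1 is the Pareto claim of Corollary 6.9: no mixture that is at least as fair as $\bar c_\gamma$ improves on its error by more than $\varepsilon$. Item 3 gives both (1) and (2).

## 5 The Corrections Are Necessary

One might hope that a longer argument would prove (2) as printed, or dispense with (M+). Two examples, both for the FP metric, rule this out.

**Proposition 5.1** (The Fairness Slack)**.** *For every $C>0$ there is a two-point instance with $f=\mathbb E[y\mid x]$ such that, for all $\gamma$, $\eta$ and $T$,*

$$\phi(c^*)=0\qquad\text{and}\qquad\phi(\bar c)=\frac1{2C+8}>\frac34\,w_g,$$

*where $g$ is the only group other than $I$ and $w_g=\mathbb P[g=1,y=0]$.*

This $f$ is perfectly multicalibrated for every class, so (2) fails for every $\alpha\le3/4$. Taking $\gamma=0$ also shows that the order $1/C$ in Theorem 3.3(b) is the right one for this algorithm.

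**Proposition 5.2** (The Additional Hypothesis)**.** *There is a sequence of instances satisfying the multicalibration hypotheses of Theorem 6.8, for every $C$ and with $\alpha\to0$, that has the following property. If $\gamma=0$, $C\to\infty$ and $R\to0$, then*

$$\phi(\bar c)\ge\tfrac1{16}-o(1)\qquad\text{and}\qquad\mathrm{err}(\bar c)=\tfrac9{20}+o(1),$$

*while some $c\in\mathcal C$ has $\phi(c)=\frac1{20}$ and $\mathrm{err}(c)=\frac7{20}$.*

Without (M+), then, the output can be dominated by a constant margin in both fairness and error.

## A Deferred Proofs from Section 3

**Proof of Lemma 3.1.** The bound $|\mathbb E[h(y-f)]|\le\alpha$ is preserved under mixtures of $h$. Hence

$$|\mathrm{err}(c)-\widehat{\mathrm{err}}(c)|=\big|\mathbb E[(1-2c)(y-f)]\big|\le3\alpha,$$

$$|a_g(c)-\hat a_g(c)|=\big|\mathbb E[(g-\beta_g)(p+qc)(y-f)]\big|\le(1+\beta_g)\kappa\alpha\le2\kappa\alpha .$$

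The first line uses $h=I,c$, and the second also uses $h=g,gc$. For SP the second expectation is zero. $\square$

**Proof of Lemma 3.2.** Note that $\hat P(c)=\max_{\mu\in\Lambda}L(c,\mu)$: the best $\mu$ puts weight $C$ on the largest coordinate of $u(c)$ if that coordinate is positive, and is zero otherwise. By the choice of $c_t$, it follows that $L(c_t,\lambda_t)\le L(c,\lambda_t)\le\hat P(c)$.

Fix $\mu\in\Lambda$. Projection onto $\Lambda$ does not increase the distance to $\mu$, and $\|u(c_t)\|_2^2=2\sum_g(\hat a_g(c_t)^2+\gamma^2)\le4k$. So

$$\|\lambda_{t+1}-\mu\|_2^2\le\|\lambda_t-\mu\|_2^2-2\eta\langle\mu-\lambda_t,u(c_t)\rangle+4k\eta^2 .$$

Since $L(c_t,\mu)=L(c_t,\lambda_t)+\langle\mu-\lambda_t,u(c_t)\rangle$, we get

$$L(c_t,\mu)\le\hat P(c)+\frac{\|\lambda_t-\mu\|_2^2-\|\lambda_{t+1}-\mu\|_2^2}{2\eta}+2k\eta .$$

Average over $t$. The left side becomes $L(\bar c,\mu)$, because $L$ is affine in the classifier. The right side telescopes to at most $\hat P(c)+R$, because $\|\lambda_1-\mu\|_2\le C$. Now maximize over $\mu$. $\square$

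**Proof of Theorem 3.3.** For $c\in\Delta\mathcal C$, the two lemmas give

$$\hat P(\bar c)\le\hat P(c)+R\le P(c)+3\alpha+2\kappa\alpha C+R. \tag{3}$$

*(a)* The left side of (3) is at least $\widehat{\mathrm{err}}(\bar c)\ge\mathrm{err}(\bar c)-3\alpha$.

*(c)* The left side of (3) is at least $P(\bar c)-3\alpha-2\kappa\alpha C$. If $\phi(c)\le\phi(\bar c)$, the penalty in $P(\bar c)$ is at least the penalty in $P(c)$, so both may be dropped.

*(b)* By Lemma 3.1 it suffices to bound $v=\hat\phi(\bar c)-\gamma$, which we may assume is positive. Some constant classifier $c_0$ has $\hat\phi(c_0)=0$: take $0$ for SP and FP, $1$ for FN, and $1/2$ for E. Let $s=v/(\gamma+v)$ and $c'=(1-s)\bar c+s\,c_0$. Then $\hat\phi(c')=\gamma$ and $\widehat{\mathrm{err}}(c')\le\widehat{\mathrm{err}}(\bar c)+s$, so Lemma 3.2 applied to $c'$ gives

$$Cv\le s+R .$$

As $s\le1$, we have $v\le(1+R)/C$. If $\gamma\ge2/C$, then $s\le Cv/2$, and so $v\le2R/C$. $\square$

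**Remark A.1** (Sign Conventions)**.** We took $\mathcal B(C)$ to be the rules that the algorithm plays, which is its role in Globus-Harris et al. (2023). Some of the formulas $s_\lambda$ in Definition G.12 of Anonymous (2027) have the opposite orientation. Our results also hold under that literal reading. With a suitable tie rule, on each level set of $f$ the rule $b_\lambda$ equals $s_\lambda$, equals $1-s_\lambda$, or is constant. Multicalibration for $I$ and $s_\lambda$ then gives $|\mathbb E[(1-2b_\lambda)(y-f)]|\le3\alpha$ by summing over level sets. This is our only use of $\mathcal B(C)$ outside (M+), which always refers to the rules played.

## B Deferred Proofs from Section 4

**Proof of Corollary 4.1.** Apply Theorem 3.3(a) to $c^*$. The penalty vanishes, and $2\kappa\alpha C+R\le3\sqrt\alpha$. $\square$

**Proof of Corollary 4.2.** The parameters give $R=2C\sqrt{k/T}\le\sqrt\alpha/3$ and $R/C\le2\alpha$. Since $\kappa\le3$, they also give $2\kappa\alpha\le6\alpha$ and $2\kappa\alpha C\le\sqrt\alpha$. Item 1 now follows from part (c) of Theorem 3.3, and item 2 from parts (a) and (b).

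In item 3 we have $\gamma\ge2/C$, so (b) gives $\phi(\bar c_\gamma)\le\gamma+10\alpha=\phi(c)$. By (a), the excess error is at most $10\alpha C+6\alpha+\sqrt\alpha+\sqrt\alpha/3=\varepsilon$. $\square$

## C Deferred Proofs from Section 5

For FP, the rule $b_\lambda$ predicts $1$ where the *score* $1-2f+(1-f)z_\lambda$ is negative, and $0$ where it is positive.

**Proof of Proposition 5.1.** Let $\delta=1/(C+3)$. Take two equally likely points with $f(x_1)=1-\delta$ and $f(x_2)=0$, and let $\mathbb E[y\mid x]=f$. Let $g$ be the indicator of $x_1$, so that $w_g=\delta/2$ and $\beta_g=\delta/(1+\delta)$. Let $\mathcal C$ consist of the two constant classifiers, so that $\phi(c^*)=0$.

For every $\lambda\in\Lambda$, the score at $x_1$ is at most $-1+(2+C)\delta<0$, and the score at $x_2$ is at least $1-C\beta_g>0$. Every iterate therefore equals $g$, and

$$\phi(\bar c)=(1-\beta_g)\frac\delta2=\frac{w_g}{1+\delta}=\frac1{2C+8}.$$

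Since $\delta<1/3$, this exceeds $3w_g/4$. $\square$

**Proof of Proposition 5.2.**

*The instance.* Let $n\to\infty$ through odd integers. Take three regions $A,B_+,B_-$ with masses $\frac12,\frac25,\frac1{10}$, on which $f$ equals $\frac12,\frac34,0$ respectively. Each point carries a vector $\omega\in\{\pm1\}^n$ and an independent uniform sign $\sigma$. The vector $\omega$ is uniform on $A$ and equals $\pm(1,\dots,1)$ on $B_\pm$. Let $J=\mathrm{sign}(\sum_i\omega_i)$ and

$$\mathbb E[y\mid x]=f+\tfrac12\,\sigma J\,\mathbb 1_A .$$

The groups are $I$, $g_0=(1+\sigma)/2$, and $g_i=(1+\omega_i)/2$ for $1\le i\le n$. Both $B_+$ and $B_-$ contain mass $\frac1{10}$ of negative labels, and $\beta_{g_i}=\frac12$ for all $i\ge0$. Let $\mathcal C=\{0,\mathbb 1_{B_+}\}$. The classifier $\mathbb 1_{B_+}$ has error $\frac14+\frac1{10}=\frac7{20}$ and unfairness $\frac12\cdot\frac1{10}=\frac1{20}$.

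*The hypotheses hold.* Only the level set $A$ has a nonzero residual. Write $\mathbb E_A$ for expectation conditional on $A$. On $A$, the members of $\mathcal C$ vanish and $\sigma J$ is orthogonal to every group. It remains to check the threshold rules.

On $A$, each threshold rule compares a linear form $z$ in $(\sigma,\omega)$ with zero. Under $(\sigma,\omega)\mapsto(-\sigma,-\omega)$, the form $z$ is odd, while $\sigma J$ is even and has mean zero. So, for either orientation and either tie rule, the rule's inner product with $\sigma J$ is $\pm\frac12\mathbb E_A[\sigma J\,\mathbb 1[z=0]]$.

We use the Littlewood–Offord inequality (Erdős, 1945): a sum of $r$ independent uniform signs with nonzero coefficients takes any given value with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}=O(r^{-1/2})$.

- If $z$ involves at least $n^{1/3}$ of the $\omega_i$, then $z=0$ with probability $O(n^{-1/6})$.
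- Otherwise, condition on $\sigma$ and on the $\omega_i$ that $z$ involves, which determines $z$. By symmetry, the conditional mean of $J$ is bounded in absolute value by the probability that the remaining signs have a sum in $[-n^{1/3},n^{1/3}]$. This is again $O(n^{-1/6})$.

The hypotheses therefore hold with $\alpha=O(n^{-1/6})$, whatever the value of $C$.

*The iterates.* By induction on $t$, the two multipliers of $g_0$ are equal, and those of $g_i$ do not depend on $i\ge1$. Indeed, these properties make $c_t$ independent of $\sigma$ and symmetric in $\omega$, so $u(c_t)$ shares them, and projection onto $\Lambda$ commutes with permutations of coordinates. Hence $z_{\lambda_t}=\theta_t\sum_i\omega_i$ for some scalar $\theta_t$.

It follows that $\bar c$ is a function of $J$ on $A$ and takes constant values $\bar c_\pm$ on $B_\pm$. Using $|\mathbb E_A[\omega_1J]|\le n^{-1/2}$, we compute

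$$\widehat{\mathrm{err}}(\bar c)=\frac14+\frac{3-2\bar c_++\bar c_-}{10},\qquad \hat a_{g_1}(\bar c)=\frac{\bar c_+-\bar c_-}{20}+o(1).$$

The constant classifier $1$ has $\hat\phi=0$ and $\widehat{\mathrm{err}}=\frac9{20}$. Lemma 3.2 thus gives $\widehat{\mathrm{err}}(\bar c)\le\frac9{20}+o(1)$ and $\hat\phi(\bar c)=o(1)$. The second bound forces $\bar c_+-\bar c_-=o(1)$, and the first then forces $\bar c_\pm=1-o(1)$.

*The conclusion.* The score on $B_-$ is $1-n\theta_t$, so predicting $1$ there requires $\theta_t>0$. In that case $c_t=(1-J)/2$ on $A$. This happens in a $1-o(1)$ fraction of the rounds, so

$$a_{g_0}(\bar c)=\mathbb E\big[\tfrac\sigma2\,\bar c\,(1-y)\big]=-\tfrac18\,\mathbb E_A[\bar c\,J]=\tfrac1{16}-o(1).$$

Finally, $\bar c$ does not depend on $\sigma$, so $\mathrm{err}(\bar c)=\widehat{\mathrm{err}}(\bar c)=\frac9{20}+o(1)$. $\square$
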